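# Optimal scaling laws for deep structured random features with additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atanasov, Zavatone-Veth, and Pehlevan found that additive feature noise limits a ridgeless random feature model of width $N$, trained on $P$ samples, to a resolution $1/\min(P,N)$. They left deep noisy models with structured weights open. We determine how far this limit can be improved, for Gaussian linear networks of fixed depth with noise in every layer. We assume Gaussian inputs, noiseless linear labels, data and weight covariances of bounded trace, and an isotropic final layer. For arbitrary spectra and teachers, we prove a lower bound on every readout that does not see the network weights. Once the resolution is below a constant, ridge regression with a data-dependent, possibly negative, ridge matches this bound, up to constant factors in error and sample size and an exponentially small remainder. We characterize the best nonnegative ridge in the same way.

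For power-law spectra the two have different exponents. Take equal widths, capacity exponent $\alpha>1$, source exponent $r<1/2$, and weight exponents below one and different from $1/2$. Let $a$ be the largest of $1/2$ and the weight exponents. For $P\le N\le P^{(\alpha-a)/(1-a)}$, the best nonnegative ridge has error of order $P^{-2r}$, while the optimal error is of order $(P^aN^{1-a})^{-2r}$.

## I. Introduction

Neural scaling laws are often fitted by adding a power of the dataset size to a power of the model size (Hoffmann et al., 2022). Under such a law one resource is the bottleneck, and more of the other changes only subleading terms. Ridge regression on random features behaves in much the same way. Its solution does not say whether the bottleneck belongs to the features or to the method used to read them out.

We settle this question for the class of models that Atanasov, Zavatone-Veth, and Pehlevan (2024), henceforth AZP, leave out of their enumeration of scaling regimes: deep networks with both structured weights and additive feature noise. The answer has three parts.

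1. **Noisy layers compose their resolutions.** A layer with weight covariance $\Sigma_\ell$ turns a resolution $\kappa$ at its output into a resolution of order $1/\operatorname{Tr}[\Sigma_\ell(\Sigma_\ell+\kappa)^{-1}]$ at its input. These maps do not commute.

2. **The first degrees of freedom limit nonnegative ridge regression.** The number of samples it needs to reach a given resolution is, up to constants, their sum over layers.

3. **The second degrees of freedom limit every readout.** Their sum can be polynomially smaller, and ridge regression attains the resulting bound if the ridge may be negative.

### A. Review of Noisy and Structured Feature Models

For one layer with isotropic weights and feature noise of order one, AZP (§V) derive a ridgeless error of order $P^{-2\min(r,1)}+N^{-1}$ when $P\ll N$. For noise-free deep models, building on Zavatone-Veth and Pehlevan (2023), they show that a weight exponent $\alpha_\ell\in(1/2,1)$ gives the nontrivial finite-width exponent $(1-\alpha_\ell)/\alpha_\ell$.

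Defilippis et al. (2024) prove dimension-free formulas for shallow random features at positive ridge. Schröder et al. (2024) treat deep structured features at fixed positive ridge, with bounded covariances and comparable dimensions. Their linearization of the rainbow networks of Guth et al. (2023) has the form studied here. These works evaluate ridge regression and do not bound other readouts.

It is known that a negative ridge can be optimal (Kobak et al., 2020); see also Freeman (2025). Tsigler and Bartlett (2023) show, for a fixed covariance, that it replaces the trace of the spectral tail in the error bound by a quantity involving the tail's Frobenius norm. Our two fixed-covariance estimates for ridge regression adapt their arguments.

With one layer, our model is a latent factor regression (Bunea et al., 2020). The closest work on optimality that we know of is arXiv:2612.42617, which obtains minimax rates under covariate measurement error and isolates the cost of learning the population eigenspaces. A related square-root effect is familiar for antenna arrays with estimated channels (Ngo et al., 2013). We do not claim the one-layer mechanism as new.

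### B. Overview and Contributions

Our contribution is a dimension-free, two-sided solution of the deep structured model, together with the scaling laws that follow from it. In §II we prove the general result, Theorem 1, by averaging first over the data and then over the features. In §III we specialize to power-law spectra and equal widths, and obtain all scaling regimes away from the boundary exponents. The appendices prove the two lemmas used in §II.

## II. Deep Structured Features with Additive Noise

### A. Setup and Motivation

Fix a depth $L\ge1$ and a constant $b\ge1$. Inputs are $x=\Sigma^{1/2}z$ with $z\sim\mathcal N(0,I_D)$, and labels are $y=\bar w\cdot x$. Put $N_0=D$ and $\Sigma_0=\Sigma$. The layers have widths $N_1,\dots,N_L=N$ and are given by

$$h_0=z,\qquad h_\ell=F_\ell^\top h_{\ell-1}+\xi_\ell,\qquad F_\ell=\Sigma_{\ell-1}^{1/2}G_\ell,\qquad \phi=\Sigma_L^{1/2}h_L .$$

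The matrices $G_\ell\in\mathbb R^{N_{\ell-1}\times N_\ell}$ have independent standard Gaussian entries and are shared by all samples. The noises $\xi_\ell\sim\mathcal N(0,I_{N_\ell})$ are drawn afresh for each training and test sample. The $\Sigma_\ell$ are deterministic and positive semidefinite, with

$$0<\operatorname{Tr}\Sigma_\ell\le b\quad(0\le\ell\le L),\qquad \Sigma_L=I/N. \tag{1}$$

The trace bound says that each neuron has a bounded signal-to-noise ratio. Other positive noise levels can be absorbed by rescaling the $\Sigma_\ell$. By rotation invariance we take every $\Sigma_\ell$ to be diagonal, and we write $\eta_k$ for the eigenvalues of $\Sigma$.

At $L=1$ this is the additive noise model of AZP. Deleting the noise gives their deep structured linear model with an isotropic final layer.

Let $X\in\mathbb R^{P\times D}$, $\Phi\in\mathbb R^{P\times N}$ and $\mathbf y\in\mathbb R^P$ hold the training inputs, features and labels. A **readout** is any measurable prediction $\hat y=f(X,\Phi,\phi)$ from the test features $\phi$. It may be nonlinear and may depend on $\bar w$ and all the $\Sigma_\ell$. It is not given the weights $G_\ell$ or the test input. Its error is $E_g=\mathbb E(\hat y-y)^2$, averaged over all randomness. One example is ridge regression,

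$$\hat y=\phi^\top\Phi^\top(\Phi\Phi^\top+P\lambda)^{-1}\mathbf y ,$$

with a pseudoinverse at $\lambda=0$ if needed.

We write $E^\star$ for the infimum of $E_g$ over all readouts. We write $E^+$ for the infimum over ridge regression with deterministic $\lambda\ge0$.

Until §III, positive constants $c,C$ and those implicit in $\asymp$ depend only on $L$ and $b$.

### B. Degrees of Freedom and the Main Result

Following AZP, define the **degrees of freedom**

$$\dim_p^{S}(\kappa)=\operatorname{Tr}\big[S^p(S+\kappa)^{-p}\big],\qquad p=1,2 .$$

Changing $\kappa$ by a bounded factor changes them by a bounded factor. Given $\nu>0$, define the **layer resolutions** from the output back to the input:

$$\boxed{\;\kappa_L=\nu,\qquad \kappa_{\ell-1}=\frac1{\dim_1^{\Sigma_\ell}(\kappa_\ell)}\;} \tag{2}$$

Each $\kappa_\ell$ increases with $\nu$. Set

$$\mathcal D_p(\nu)=\sum_{\ell=0}^L\dim_p^{\Sigma_\ell}(\kappa_\ell),\qquad \Delta(\nu)=\sum_{\ell=1}^L\frac{\dim_2^{\Sigma_\ell}(\kappa_\ell)}{\dim_1^{\Sigma_\ell}(\kappa_\ell)},$$

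$$\boxed{\;\mathcal R(\nu)=\sum_k\eta_k\bar w_k^2\,\frac{\kappa_0^2+\Delta\,\kappa_0\,\eta_k}{(\kappa_0+\eta_k)^2}\;} \tag{3}$$

The two terms in (3) have the forms of the squared bias and the feature variance in AZP.

**Theorem 1.** *There are $c,C>0$, depending only on $L$ and $b$, such that the following holds for every model satisfying (1), every $\bar w$, every $P\ge1$, and every $\nu>0$ with $\kappa_0(\nu)\le c$.*

*(i) If $P\le c\,\mathcal D_1(\nu)$, then $E^+\ge c\,\mathcal R(\nu)$. If $P\le c\,\mathcal D_2(\nu)$, or if $\nu\le1/N$, then $E^\star\ge c\,\mathcal R(\nu)$.*

*(ii) Let $\lambda_1=\nu$ and $\lambda_2=\nu-\mu_{\min}(\Phi\Phi^\top)/P$, where $\mu_{\min}$ is the smallest eigenvalue. If $p\in\{1,2\}$ and $P\ge C\,\mathcal D_p(\nu)$, then ridge regression with ridge $\lambda_p$ satisfies*

$$E_g\le C\,\mathcal R(\nu)+C(1+\nu^{-2})\,e^{-c\min(P,\,1/\kappa_0)}\;\bar w^\top\Sigma\bar w .$$

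The lower bound on $E^\star$ covers readouts that know the teacher and the clean training inputs. The estimator that matches it uses only $\Phi$, $\mathbf y$ and the number $\nu$.

### C. Averaging Over Data

Collect the randomness of one sample in the standard Gaussian vector $\zeta=(z,\xi_1,\dots,\xi_L)$. Then $y=\theta\cdot\zeta$ with $\theta=(\Sigma^{1/2}\bar w,0,\dots,0)$, and

$$\phi=A\zeta,\qquad A=(B_0^\top,\dots,B_L^\top),\qquad B_L=\Sigma_L^{1/2},\qquad B_{\ell-1}=F_\ell B_\ell .$$

Let $Q=A^\top A$, and let the rows of $Z$ be the $P$ training vectors $\zeta_\mu$. Ridge regression predicts $\hat\theta\cdot\zeta$, where

$$\hat\theta=QZ^\top(ZQZ^\top+P\lambda)^{-1}Z\theta .$$

General readouts also reduce to statistics involving $Q$. For orthogonal $O$, replace $G_L$ by $G_LO$ and every $\xi_L$ by $O^\top\xi_L$. This preserves the law of the model, fixes inputs and labels, and rotates all feature vectors. By Jensen's inequality, averaging a readout over Haar-distributed $O$ cannot increase its error. The averaged readout depends only on $X$ and the Gram matrix of the $P+1$ feature vectors. At fixed weights it is therefore a function of

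$$\big(Z,\;ZQ\zeta,\;\zeta^\top Q\zeta\big). \tag{4}$$

**Lemma 2.** *Fix $Q\succeq0$, $\theta$ and $\nu>0$, and put $\mathcal B(\nu)=\nu^2\theta^\top(Q+\nu)^{-2}\theta$. There are absolute constants $c_0,C_0>0$ with the following properties.*

*(a) If $\dim_1^Q(\nu)\ge C_0P$, every deterministic ridge $\lambda\ge0$ has error at least $c_0\mathcal B(\nu)$.*

*(b) If $\dim_2^Q(\nu)\ge C_0P$, every function of (4) has error at least $c_0\mathcal B(\nu)$.*

*(c) If $\dim_p^Q(\nu)\le c_0P$, there is an event $\mathcal A$ for $Z$, of probability at least $1-C_0e^{-c_0P}$, such that the ridge $\lambda_p$ satisfies $\mathbb E[1_{\mathcal A}\|\hat\theta-\theta\|^2]\le C_0\mathcal B(\nu)$.*

The proof is in Appendix B. It remains to estimate the random quantities $\mathcal B(\nu)$ and $\dim_p^Q(\nu)$.

### D. Averaging Over Features

Define

$$\Omega_\ell=\sum_{i\ge\ell}B_i^\top B_i,\qquad R_\ell=(\Omega_\ell+\nu)^{-1},\qquad U_\ell=B_\ell R_\ell B_\ell^\top,$$

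$$V_\ell=\partial_\nu(\nu U_\ell)=B_\ell R_\ell\Omega_\ell R_\ell B_\ell^\top .$$

Since $B_\ell^\top B_\ell\preceq\Omega_\ell\preceq R_\ell^{-1}$, we have $U_\ell^2\preceq V_\ell\preceq U_\ell\preceq I$. At the output, $U_L=\Sigma_L(\Sigma_L+\nu)^{-1}$ and $V_L=U_L^2$. The Woodbury identity and its derivative in $\nu$ give

$$\begin{aligned}I-U_{\ell-1}&=(I+F_\ell U_\ell F_\ell^\top)^{-1},\\ V_{\ell-1}&=U_{\ell-1}^2+(I-U_{\ell-1})F_\ell V_\ell F_\ell^\top(I-U_{\ell-1}).\end{aligned} \tag{5}$$

The first line is the backward Riccati recursion of Gaussian filtering. The pair $(U_\ell,V_\ell)$ depends only on $G_{\ell+1},\dots,G_L$, so each step brings in an independent Gaussian matrix.

Both quantities of interest can be read from (5). The $z$-block of $\nu(Q+\nu)^{-1}=I-A^\top R_0A$ is $I-U_0$. Applying $1-\nu\partial_\nu$ shows that

$$\mathcal B(\nu)=\bar w^\top\Sigma^{1/2}\,\Psi\,\Sigma^{1/2}\bar w,\qquad \Psi=I-2U_0+V_0 . \tag{6}$$

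For the degrees of freedom we have

$$\max_\ell\operatorname{Tr}U_\ell^p\;\le\;\dim_p^Q(\nu)\;\le\;(L+1)\sum_{\ell=0}^L\operatorname{Tr}U_\ell^p . \tag{7}$$

To prove this, note that $Q$ and $\Omega_0=AA^\top$ share their nonzero eigenvalues. The matrix $U_\ell$ shares its nonzero eigenvalues with $R_\ell^{1/2}B_\ell^\top B_\ell R_\ell^{1/2}\preceq\Omega_\ell R_\ell$. Together with $\Omega_\ell\preceq\Omega_0$, monotonicity of eigenvalues gives the first inequality.

For the second, apply the triangle inequality in the Schatten $p$-norm to $\Omega_0R_0=\sum_\ell R_0^{1/2}B_\ell^\top B_\ell R_0^{1/2}$. The $\ell$th summand shares its nonzero eigenvalues with $B_\ell R_0B_\ell^\top\preceq U_\ell$.

The next lemma, proved in Appendix C, averages one step of (5).

**Lemma 3.** *Fix matrices $U,V$ with $U^2\preceq V\preceq U\preceq I$, and put $u=\operatorname{Tr}U>0$ and $v=\operatorname{Tr}V$. Let $S=\operatorname{diag}(s_j)\succeq0$ have trace at most $b$, and let $F=S^{1/2}G$ with $G$ standard Gaussian. Let $(U',V')$ be the result of one step of (5). Put $\Psi=I-2U'+V'$ and $d_p=\dim_p^S(1/u)$.*

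*(a) Each $(\operatorname{Tr}U'^p)^{1/2}$ is a $\sqrt b$-Lipschitz function of $G$, and*

$$\mathbb E\operatorname{Tr}U'\asymp d_1,\qquad c\,d_2\le\mathbb E\operatorname{Tr}U'^2\le C(d_2+\operatorname{Tr}U^2).$$

*(b) There is $\varepsilon_0=\varepsilon_0(b)\in(0,1/2]$ such that, for every event $\mathcal E$ of probability at least $1-\varepsilon_0$,*

$$\mathbb E[1_{\mathcal E}\operatorname{Tr}V']\asymp d_2+\frac{d_1}{u}\,v,\qquad \mathbb E[1_{\mathcal E}\Psi_{jj}]\asymp\frac{1+s_jv}{(1+s_ju)^2}.$$

### E. Proof of Theorem 1

Write $\bar u_\ell=\dim_1^{\Sigma_\ell}(\kappa_\ell)$ and $\bar d_\ell=\dim_2^{\Sigma_\ell}(\kappa_\ell)$. By (1) and (2), $\bar u_{\ell-1}\le b\,\bar u_\ell$. Since $\bar u_1=1/\kappa_0$, we get $\bar u_\ell\ge c/\kappa_0$ for all $\ell\ge1$. We reveal the weights in the order $G_L,\dots,G_1$.

**The resolutions.** For $\ell\ge1$, let $\mathcal G_\ell$ be the event that $c_i\bar u_i\le\operatorname{Tr}U_i\le C_i\bar u_i$ for all $i\ge\ell$. With $c_L=C_L=1$, the event $\mathcal G_L$ is certain. On $\mathcal G_\ell$, the next step has $d_1\asymp\bar u_{\ell-1}$ and $d_2\asymp\bar d_{\ell-1}$.

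By Lemma 3(a) and Gaussian concentration (A1), the constants $c_i,C_i$ can be chosen successively with the following property. For $\ell\ge2$, given any outcome in $\mathcal G_\ell$, the event $\mathcal G_{\ell-1}$ fails with probability at most $Ce^{-c/\kappa_0}$. We take $\kappa_0$ small enough that this is below $\varepsilon_0/2$.

**The error.** Call nested events $\mathcal E_L\supseteq\dots\supseteq\mathcal E_0$ *admissible* if:

- $\mathcal E_L$ is certain, and $\mathcal E_\ell$ is determined by $G_{\ell+1},\dots,G_L$;
- $\mathcal E_\ell\subseteq\mathcal G_\ell$ for $\ell\ge1$;
- given any outcome in $\mathcal E_\ell$, the event $\mathcal E_{\ell-1}$ has probability at least $1-\varepsilon_0$;
- $\mathcal E_0$ is invariant under sign changes of the rows of $G_1$.

Each such event has probability at least $2^{-L}$. Put $v_\ell=\mathbb E[1_{\mathcal E_\ell}\operatorname{Tr}V_\ell]$. Then $v_L=\bar d_L$, and Lemma 3(b) gives

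$$\frac{v_{\ell-1}}{\bar u_{\ell-1}}\asymp\frac{\bar d_{\ell-1}}{\bar u_{\ell-1}}+\frac{v_\ell}{\bar u_\ell}.$$

Hence $v_1\asymp\Delta/\kappa_0$. By sign invariance, $\mathbb E[1_{\mathcal E_0}\Psi]$ is diagonal. By Lemma 3(b), its $k$th entry is of order $(1+\eta_k\Delta/\kappa_0)/(1+\eta_k/\kappa_0)^2$. Comparing (6) with (3), we obtain

$$\mathbb E[1_{\mathcal E_0}\mathcal B(\nu)]\asymp\mathcal R(\nu). \tag{8}$$

The basic choice, $\mathcal E_\ell=\mathcal G_\ell$ for $\ell\ge1$ and $\mathcal E_0=\mathcal G_1$, is admissible.

**Lower bounds.** Suppose $P\le c\,\mathcal D_p$. Let layer $\ell_*$ contribute the largest summand $d$ of $\mathcal D_p$, so that $d\ge\mathcal D_p/(L+1)$. For $\ell\le\ell_*$, intersect the basic events with $\{\operatorname{Tr}U_{\ell_*}^p\ge c'd\}$, where $c'$ is a small constant.

This extra condition is certain if $\ell_*=L$. Otherwise, by Lemma 3(a) and (A1), it fails with conditional probability at most $C'e^{-c'd}$. For small $c$, the number $d$ is a large multiple of $P\ge1$. The new events are then admissible, and (7) gives $\dim_p^Q(\nu)\ge C_0P$ on $\mathcal E_0$. Apply Lemma 2(a) for $p=1$, or Lemma 2(b) for $p=2$, at each choice of weights in $\mathcal E_0$. Equation (8) gives the claim.

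Now suppose $\nu\le1/N$. Even given the weights, the best prediction from $\phi=A\zeta$ has error equal to the squared norm of the projection of $\theta$ onto $\ker Q$. This is $\lim_{\nu'\downarrow0}\mathcal B(\nu')$. For $\nu'\le\nu$ we have $\dim_p^{\Sigma_L}(\nu')\asymp N$, so $\mathcal R(\nu')\asymp\mathcal R(\nu)$. Equation (8) at $\nu'$ and dominated convergence finish (i).

**Upper bounds.** Suppose $P\ge C\,\mathcal D_p$ and fix $\varepsilon>0$. On $\mathcal G_\ell$, Lemma 3(a) and (A1) give

$$\operatorname{Tr}U_{\ell-1}^p\le C'\Big(\dim_p^{\Sigma_{\ell-1}}(\kappa_{\ell-1})+\operatorname{Tr}U_\ell^p\Big)+\varepsilon P,$$

except with conditional probability $e^{-\varepsilon P/4b}$. Iterating and using (7) gives $\dim_p^Q(\nu)\le C''(\mathcal D_p+\varepsilon P)$. This is at most $c_0P$ when $\varepsilon$ is small and $C$ is large.

Consider the event on which these bounds, $\mathcal G_1$, and the event $\mathcal A$ of Lemma 2(c) all hold. By (8), it contributes at most $C\mathcal R(\nu)$ to $E_g$. Its complement has probability at most $Ce^{-c\min(P,1/\kappa_0)}$.

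Both ridges always satisfy $ZQZ^\top+P\lambda_p\succeq P\nu$. Hence

$$\|\hat\theta\|\le\frac{\|QZ^\top\|_F\,\|Z\theta\|}{P\nu},\qquad \mathbb E\|\hat\theta\|^4\le C\nu^{-4}\|\theta\|^4\,\mathbb E(\operatorname{Tr}Q)^4 .$$

Here $\operatorname{Tr}Q=\sum_\ell\|B_\ell\|_F^2$ and $\|B_L\|_F=1$. By (A3), $\mathbb E\|B_{\ell-1}\|_F^8\le105\,b^4\,\mathbb E\|B_\ell\|_F^8$, so $\mathbb E(\operatorname{Tr}Q)^4\le C$. Cauchy–Schwarz now bounds the contribution of the complement by the remainder in (ii). ∎

## III. Scaling Laws in $P$ and $N$

### A. Characterization of the Scaling Regimes

Throughout this section, take $N_1=\dots=N_L=N\le D$ and impose the source and capacity conditions

$$\eta_k=k^{-\alpha},\qquad \eta_k\bar w_k^2=k^{-1-2\alpha r},\qquad \alpha>1,\quad r>0 .$$

For $1\le\ell\le L$, let $\Sigma_\ell$ have trace one and eigenvalues proportional to $j^{-\alpha_\ell}$, with $\alpha_\ell\ge0$ and $\alpha_L=0$. To avoid logarithms, we exclude the values $1/2$ and $1$ for $r$ and for each $\alpha_\ell$. Constants may now depend on $L$ and on the exponents.

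Put $\alpha_0=\alpha$ and $\bar r=\min(r,1)$. For $0\le\ell\le L$ define

$$a_\ell=\max(\alpha_\ell,\tfrac12),\qquad M_\ell=P^{a_\ell}N^{\max(1-a_\ell,\,0)},\qquad \beta_\ell=\prod_{i=1}^{\ell}\max(\alpha_i,1),$$

and let $a=\max_{\ell\ge1}a_\ell$. Finally, set

$$\varphi(\kappa)=\begin{cases}\kappa^{2\bar r}+\min\!\big(N^{2a-2},\;\kappa^{2-1/a}N^{1-1/a}\big),&a<1,\\[2pt] \kappa^{\min(2r,1)},&a>1.\end{cases}$$

**Corollary 4.** *Under these assumptions, for all sufficiently large $P\le N$,*

$$\boxed{\;E^+\asymp\varphi\big(P^{-1/\beta_L}\big),\qquad E^\star\asymp\varphi(\kappa_\star),\qquad \kappa_\star=\max_{0\le\ell\le L}M_\ell^{-1/\beta_\ell}\;}$$

*For $N$ sufficiently large and $P>N$, both errors are of order $\varphi(N^{-1/\beta_L})$.*

*Proof.* We have $\dim_p^S(\kappa)\asymp\sum_j\min(1,s_j/\kappa)^p$. For $1/N\le\kappa\le C$, splitting this sum at $s_j=\kappa$ gives:

| Spectrum | $\dim_1^{\Sigma_\ell}(\kappa)$ | $\dim_2^{\Sigma_\ell}(\kappa)$ |
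|---|---|---|
| $\alpha_\ell>1$ | $\asymp\kappa^{-1/\alpha_\ell}$ | $\asymp\kappa^{-1/\alpha_\ell}$ |
| $\alpha_\ell<1$ | $\asymp\kappa^{-1}$ | $\asymp\min(t^2,t^{1/a_\ell})$, where $t=N^{a_\ell-1}/\kappa$ |

For $1/N\le\nu\le1$, recursion (2) therefore gives $\kappa_\ell\asymp\kappa_0^{\beta_\ell}$. The same splitting in (3) gives

$$\mathcal R\asymp\kappa_0^{2\bar r}+\Delta\,\kappa_0^{\min(2r,1)} .$$

If $a>1$, then $\Delta\asymp1$. If $a<1$, then $\Delta\kappa_0\asymp\kappa_0^2\sum_{\ell\ge1}\dim_2^{\Sigma_\ell}(\kappa_0)$. The largest $a_\ell$ dominates this sum and produces the second term of $\varphi$. For $r<1/2$, both $\Delta\kappa_0$ and $\Delta\kappa_0^{2r}$ are $O(\kappa_0^{2r})$. Thus $\mathcal R\asymp\varphi(\kappa_0)$ in every case.

Next, $\mathcal D_1\asymp1/\nu$. The $\ell$th summand of $\mathcal D_2$ is at most a constant times $P(M_\ell\kappa_\ell)^{-1/a_\ell}$, and it has that order whenever this expression is at least one. For $P\le N$, put $\nu_1=1/P$ and $\nu_2=\kappa_\star^{\beta_L}$. Both are at least $1/N$.

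At $\nu=K\nu_p$, with $K$ a large constant, Theorem 1(ii) applies. At $\nu=\max(\nu_p/K,1/N)$, one of the conditions of Theorem 1(i) applies; recall that $E^+\ge E^\star$. Since $P^{-\alpha\beta_L}\le\nu_p\le1/P$, the resolution $\kappa_0$ is polynomially small and the exponential remainder is negligible.

For $P>N$, use $\nu=K/N$ for the upper bound and $\nu=1/N$ for the lower bound. ∎

### B. Example: White Weights

With white weights, $a=1/2$ and every $\beta_\ell=1$. For $P\le N$ and any fixed depth,

$$E^+\asymp P^{-2\bar r}+\frac1N,\qquad E^\star\asymp P^{-2\alpha\bar r}+(PN)^{-\bar r}+\frac1N .$$

The first formula agrees with the one-layer rates of AZP and shows that no nonnegative ridge improves them. The second treats their two regimes differently. The $1/N$ plateau binds every readout. The noise-dominated term $P^{-2\bar r}$ falls to $(PN)^{-\bar r}$, until it meets the noise-free rate $P^{-2\alpha\bar r}$ at $N=P^{2\alpha-1}$.

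The ridge that achieves this is negative with high probability when $N\gg P$. Indeed, $Q$ has $N$ eigenvalues of size at least $1/N$, so (A2) gives $\mu_{\min}(\Phi\Phi^\top)\ge1/2$ with high probability, while $\nu\ll1/P$.

The gain survives an optimal choice of width. Fix the size $\mathsf C=PN$ of the feature matrix and let $1/2<r<1$. The best allocation gives $E^+\asymp\mathsf C^{-2r/(2r+1)}$. For $E^\star$ the exponent is $\min\{r,\,2\alpha r/(2\alpha r+1)\}$, which is strictly larger.

### C. Example: Non-Normalizable Weight Spectra

Let $a<1$. In the window $P\le N\le P^{(\alpha-a)/(1-a)}$, Corollary 4 reads

$$\boxed{\;E^\star\asymp\big(P^aN^{1-a}\big)^{-2\bar r}+\frac1P\Big(\frac PN\Big)^{2(1-a)}\;} \tag{9}$$

For $r<1/2$ the first term dominates, so

$$E^\star\asymp P^{-2ra}\,N^{-2r(1-a)},\qquad E^+\asymp P^{-2r}.$$

The optimal readout has no single bottleneck in this window. Samples and neurons substitute for each other, at an exchange rate set by the most anisotropic layer. No sum of a power of $P$ and a power of $N$ describes this behavior.

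The finite-width exponent changes too. For $N^{1-a}\le P\le N$,

$$E^+\asymp P^{-2\bar r}+\frac1P\Big(\frac PN\Big)^{(1-a)/a}.$$

The exponent $(1-a)/a$ that AZP found without feature noise thus persists for nonnegative ridge regression. For $a>1/2$, the second term of (9) has the larger exponent $2(1-a)$.

### D. Example: Normalizable Weight Spectra

If $a>1$, then $E^+\asymp\min(P,N)^{-\min(2r,1)/\beta_L}$. Each normalizable layer divides the exponent by its own $\alpha_\ell$.

The optimal error also depends on the order of the layers. Take $L=3$, $N=P^3$ and $r>1/2$:

| $(\alpha_1,\alpha_2)$ | $E^+$ | $E^\star$ |
|---|---|---|
| $(3/4,\,2)$ | $\asymp P^{-1/2}$ | $\asymp P^{-1}$ |
| $(2,\,3/4)$ | $\asymp P^{-1/2}$ | $\asymp P^{-3/4}$ |

The noise-free formulas of AZP involve a product of $S$-transforms and do not distinguish these two networks.

## IV. Conclusion

We have determined, up to constants, the best nonnegative ridge error and the best error of any readout for deep structured Gaussian features with additive noise. Both follow the curve $\mathcal R(\nu)$, at sample costs $\mathcal D_1(\nu)$ and $\mathcal D_2(\nu)$ respectively. For power-law spectra, this identifies which rates can be improved by changing the readout and by how much.

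The constants depend on depth, and we have not treated label noise or readouts that know the weights. Our theorems concern the additive noise model itself. Transferring them to nonlinear networks would require a Gaussian equivalence statement that we have not proved.

## Appendix A: Gaussian Estimates

We use the following standard facts (Boucheron et al., 2013; Vershynin, 2018).

**(A1)** Let $f\ge0$ be a $\sqrt b$-Lipschitz function of a standard Gaussian vector, and let $m=\mathbb Ef^2$. Gaussian concentration and the Poincaré inequality give

$$\Pr(f^2>2m+t)\le e^{-t/4b},\qquad \Pr(f^2<m/4)\le Ce^{-cm}.$$

**(A2)** Let $z_i\sim\mathcal N(0,I_n)$ be independent and let $w_i\ge0$. Bernstein's inequality and a net argument give, with probability at least $1-e^{-n}$,

$$\Big\|\sum_iw_i(z_iz_i^\top-I)\Big\|\le C\Big(\sqrt{n\textstyle\sum_iw_i^2}+n\max_iw_i\Big).$$

Also, a standard Gaussian $n\times k$ matrix with $k\le n/100$ has all squared singular values in $[n/2,2n]$, with probability at least $1-2e^{-cn}$.

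**(A3)** A centered Gaussian vector $g$ satisfies $\mathbb E\|g\|^{2k}\le(2k-1)!!\,(\mathbb E\|g\|^2)^k$.

## Appendix B: Derivation of the Data Average

We prove Lemma 2. Take $Q=\operatorname{diag}(\mu_i)$, and let $z_i$ be the columns of $Z$.

We begin with an estimate shared by (a) and (b). Suppose $Z$ has $n\le6P$ rows and $\dim_p^Q(\nu)\ge C_0P$. Apply (A2) with $w_i=\min(1,\mu_i/\nu)^p$ for $i\ne j$. These weights sum to at least $C_0P-1$. For large $C_0$ it follows that

$$W_j:=\sum_{i\ne j}\mu_i^pz_iz_i^\top\succeq n\nu^p$$

with probability at least $1/2$. Independently, $\|z_j\|^2\le2n$ with probability at least $1/2$. Hence

$$\Pr\big(z_j^\top W_j^{-1}z_j\le2\nu^{-p}\big)\ge\tfrac14 . \tag{B1}$$

**Proof of (a).** Write $\theta-\hat\theta=H\theta$, where $H=I-QZ^\top(ZQZ^\top+P\lambda)^{-1}Z$. Averaging over sign changes of the columns of $Z$ gives

$$\mathbb E\|H\theta\|^2=\sum_j\theta_j^2\,\mathbb E\sum_iH_{ij}^2\ge\sum_j\theta_j^2\,\mathbb EH_{jj}^2 .$$

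By Sherman–Morrison, $H_{jj}=[1+\mu_jz_j^\top(W_j+P\lambda)^{-1}z_j]^{-1}$, with $p=1$. So (B1) gives $\mathbb EH_{jj}^2\ge\frac14(1+2\mu_j/\nu)^{-2}$, which proves (a).

**Proof of (b).** Let $\Pi_n$ be the orthogonal projection onto $\ker(ZQ)$ when $Z$ has $n$ rows. By sign symmetry, $\mathbb E\Pi_n$ is diagonal. Also $(\Pi_n)_{jj}=(1+\mu_j^2z_j^\top W_j^{-1}z_j)^{-1}$, with $p=2$. So (B1) gives

$$\mathbb E\|\Pi_{P+5}\theta\|^2\ge\tfrac18\,\mathcal B(\nu).$$

It suffices to show that every function $\hat y$ of (4) has error at least $\mathbb E\|\Pi_{P+5}\theta\|^2/90$. We integrate by parts, as in the van Trees inequality (Gill and Levit, 1995), along a vector field that preserves (4).

Fix the first $P$ rows. Put $\rho=\|\Pi_P\theta\|$, which we may assume is positive, and $e=\Pi_P\theta/\rho$. Define

$$s(\zeta)=e^\top Q\zeta,\qquad \chi(\zeta)=(\Pi_P-ee^\top)Q\zeta,\qquad \sigma=\mathbb Es^2,\qquad \tau=\mathbb E\|\chi\|^2 .$$

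We have $\tau>0$, because $\operatorname{rank}Q>P+1$. The quadratic vector field $\omega=\|\chi\|^2e-s\chi$ satisfies

$$ZQ\,\omega=0,\qquad \omega\cdot Q\zeta=0,\qquad \omega\cdot\theta=\rho\|\chi\|^2 .$$

Let $\delta=\zeta\cdot\omega-\operatorname{div}\omega$. Gaussian integration by parts gives $\mathbb E[\delta f]=\mathbb E[\omega\cdot\nabla f]$. The right side vanishes for every smooth, compactly supported function of $(ZQ\zeta,\zeta^\top Q\zeta)$. Thus $\delta$ has conditional mean zero given these statistics, and every square-integrable $\hat y$ satisfies

$$\mathbb E[\delta\,(y-\hat y)]=\mathbb E[\delta y]=\rho\tau .$$

A second integration by parts, the Hermite expansion of a quadratic polynomial, and (A3) give

$$\mathbb E\delta^2\le\mathbb E\|\omega\|^2+\mathbb E\|\nabla\omega\|_F^2\le3\,\mathbb E\|\omega\|^2=3\,\mathbb E\big[\|\chi\|^4+s^2\|\chi\|^2\big]\le9\tau(\tau+\sigma).$$

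By Cauchy–Schwarz,

$$\mathbb E(y-\hat y)^2\ge\frac{\rho^2\tau}{9(\tau+\sigma)} . \tag{B2}$$

Now add five rows, on which $s$ and $\chi$ take values $s_i$ and $\chi_i$. Then $\|\Pi_{P+5}\theta\|/\rho$ is the distance from $e$ to the span of the vectors $s_ie+\chi_i$. This distance is at most one.

If $\sigma>0$, the combination with coefficients $s_i/\sum_js_j^2$ bounds its square by $\sum_i\|\chi_i\|^2/\sum_is_i^2$. By (A3), $\mathbb E(\sum_i\|\chi_i\|^2)^2\le75\tau^2$. The inverse moments of a chi-square variable with five degrees of freedom give $\mathbb E(\sum_is_i^2)^{-2}=1/(3\sigma^2)$. Averaging over the new rows and using Cauchy–Schwarz,

$$\mathbb E\|\Pi_{P+5}\theta\|^2\le\rho^2\min(1,5\tau/\sigma)\le\frac{10\rho^2\tau}{\tau+\sigma}.$$

The final bound also holds when $\sigma=0$. Combine it with (B2) and average over the first $P$ rows.

**Proof of (c).** We follow the decomposition of Tsigler and Bartlett (2023). For a small absolute constant $\varepsilon<1$, split the coordinates into a head $h=\{i:\mu_i>\varepsilon\nu\}$ and a tail $t$. Since $\dim_2^Q\le\dim_1^Q$, either hypothesis gives

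$$|h|\le4c_0P/\varepsilon^2,\qquad \operatorname{Tr}Q_t^2\le4c_0P\nu^2 .$$

Let $T=Z_tQ_tZ_t^\top$. Choose $\varepsilon$ and then $c_0$ small. By (A2), the following hold on an event $\mathcal A$ of the stated probability:

$$\|T-(\operatorname{Tr}Q_t)I\|\le\frac{P\nu}4,\qquad \|Z_tQ_t^2Z_t^\top\|\le CP\nu^2,\qquad \frac P2\preceq Z_h^\top Z_h\preceq2P .$$

On $\mathcal A$, the matrix $J=T+P\lambda_p$ satisfies $P\nu/2\preceq J\preceq3P\nu/2$. For $p=1$, this follows from $\operatorname{Tr}Q_t\le2c_0P\nu\le P\nu/4$. For $p=2$, note that $ZQZ^\top-T$ is positive semidefinite with rank below $P$. So $\mu_{\min}(ZQZ^\top)$ lies between the extreme eigenvalues of $T$, which differ by at most $P\nu/2$.

Write $\hat\theta=QZ^\top\gamma$ with $\gamma=(ZQZ^\top+P\lambda_p)^{-1}Z\theta$, and put $d=\theta_h-\hat\theta_h$. Then

$$\gamma=J^{-1}(Z_hd+Z_t\theta_t),\qquad (Q_h^{-1}+Z_h^\top J^{-1}Z_h)\,d=Q_h^{-1}\theta_h-Z_h^\top J^{-1}Z_t\theta_t .$$

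The matrix multiplying $d$ in the second equation is at least $1/(3\nu)$. Hence, on $\mathcal A$,

$$\|d\|\le3\nu\|Q_h^{-1}\theta_h\|+C\frac{\|Z_t\theta_t\|}{\sqrt P},\qquad \|\hat\theta_t\|\le C\sqrt P\,\nu\|\gamma\|\le C\Big(\|d\|+\frac{\|Z_t\theta_t\|}{\sqrt P}\Big).$$

Taking expectations gives

$$\mathbb E\big[1_{\mathcal A}\|\hat\theta-\theta\|^2\big]\le C\big(\nu^2\|Q_h^{-1}\theta_h\|^2+\|\theta_t\|^2\big)\le C_0\,\mathcal B(\nu).\qquad∎$$

## Appendix C: Derivation of the One-Layer Average

We prove Lemma 3.

**Removing one row.** Let $g_j$ be row $j$ of $G$, and let $F_{(j)}$ be $F$ with that row deleted. Define

$$H_j=(I+F_{(j)}UF_{(j)}^\top)^{-1},\qquad \Gamma_j=I-UF_{(j)}^\top H_jF_{(j)},\qquad Y_j=U^{1/2}F_{(j)}^\top F_{(j)}U^{1/2}.$$

These are independent of $g_j$. By Woodbury, $\Gamma_jU=U^{1/2}(I+Y_j)^{-1}U^{1/2}\preceq U$. Put

$$q_j=g_j^\top\Gamma_jUg_j,\qquad m_j=\|V^{1/2}\Gamma_j^\top g_j\|^2,\qquad m_j'=\|H_jF_{(j)}Ug_j\|^2 .$$

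By block inversion, row $j$ of $I-U'$, with its diagonal entry listed first, is

$$(1+s_jq_j)^{-1}\big(1,\;-\sqrt{s_j}\,g_j^\top UF_{(j)}^\top H_j\big).$$

So row $j$ of $(I-U')F$ is $(1+s_jq_j)^{-1}\sqrt{s_j}\,g_j^\top\Gamma_j$. Since $\Psi=(I-U')^2+V'-U'^2$, we find

$$U'_{jj}=\frac{s_jq_j}{1+s_jq_j},\qquad (V'-U'^2)_{jj}=\frac{s_jm_j}{(1+s_jq_j)^2},\qquad \Psi_{jj}=\frac{1+s_j(m_j+m_j')}{(1+s_jq_j)^2}. \tag{C1}$$

From $V\preceq U$ we get $V'-U'^2\preceq U'(I-U')$. Hence $V'\preceq U'\preceq I$ and $\Psi\preceq I$.

**Moments.** We have $\mathbb EY_j\preceq bI$. Operator convexity of the inverse gives $\mathbb E(I+Y_j)^{-1}\succeq(1+b)^{-1}I$. Therefore

$$\frac u{1+b}\le\mathbb Eq_j\le u,\qquad \mathbb Eq_j^2\le3u^2 .$$

Work in an eigenbasis of $U$. Sign changes of the columns of $G$ show that $\mathbb E\Gamma_j$ is diagonal. The matrices $\Gamma_j$ and $(I+Y_j)^{-1}$ have the same diagonal in this basis. Jensen's inequality gives

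$$\mathbb Em_j=\mathbb E\|\Gamma_jV^{1/2}\|_F^2\ge\|(\mathbb E\Gamma_j)V^{1/2}\|_F^2\ge\frac v{(1+b)^2}.$$

Next, $\|UF_{(j)}^\top H_j\|\le\|U^{1/2}F_{(j)}^\top H_j\|\le1/2$. So $\|\Gamma_jV^{1/2}\|_F\le\sqrt v+\|F_{(j)}V^{1/2}\|_F$, and (A3) gives $\mathbb Em_j^2\le Cv^2$. Finally,

$$\mathbb Em_j'\le\mathbb E\|F_{(j)}U\|_F^2\le b\operatorname{Tr}U^2\le bv .$$

**Lower bounds.** By the Paley–Zygmund and Markov inequalities, there are $c,C,\varepsilon_0>0$ such that each of the events

$$\{q_j\ge cu\},\qquad \{m_j\ge cv,\ q_j\le Cu\}$$

has probability at least $2\varepsilon_0$. Each therefore meets $\mathcal E$ with probability at least $\varepsilon_0$. Inserting this in (C1) gives the lower bound on $\mathbb E[1_{\mathcal E}\Psi_{jj}]$. Using $\operatorname{Tr}U'^p\ge\sum_j(U'_{jj})^p$, it also gives

$$\mathbb E[1_{\mathcal E}\operatorname{Tr}U'^p]\ge c\,d_p,\qquad \mathbb E[1_{\mathcal E}\operatorname{Tr}V']\ge c\Big(d_2+\frac vu(d_1-d_2)\Big).$$

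Since $v\le u$ and $d_2\le d_1$, the last bracket is at least $\max(d_2,\,vd_1/u)$. This proves all the lower bounds.

**Upper bounds on traces.** Concavity in (C1) gives $\mathbb E\operatorname{Tr}U'\le d_1$.

Call $j$ large if $us_j\ge1$, and small otherwise. There are at most $4d_2$ large indices. The small ones satisfy $u^p\sum_{\rm small}s_j^p\le2^pd_p$. Let $K$ be the principal block of $FUF^\top$ on the small indices. Cauchy interlacing gives $\operatorname{Tr}U'^2\le4d_2+\operatorname{Tr}K^2$, and

$$\mathbb E\operatorname{Tr}K^2\le3u^2\sum_{\rm small}s_j^2+\Big(\sum_{\rm small}s_j\Big)^2\operatorname{Tr}U^2\le12d_2+2b\,\frac{d_1}u\operatorname{Tr}U^2 .$$

As $d_1/u\le b$, this proves the upper bound in (a).

The entry $(V'-U'^2)_{jj}$ is at most $1$ for large $j$, and at most $s_jm_j$ for small $j$. Summing, and using $\operatorname{Tr}U^2\le v$ in the previous display, gives $\mathbb E\operatorname{Tr}V'\le C(d_2+vd_1/u)$.

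**Upper bound on $\Psi_{jj}$.** By Cauchy–Schwarz and $U\preceq I$,

$$\operatorname{Tr}(\Gamma_jU)=\operatorname{Tr}[U(I+Y_j)^{-1}]\ge\frac{u^2}{u+\operatorname{Tr}Y_j}.$$

The function $(\operatorname{Tr}Y_j)^{1/2}=\|F_{(j)}U^{1/2}\|_F$ is $\sqrt b$-Lipschitz, with mean square at most $bu$. By (A1), $\operatorname{Tr}Y_j\le4bu$ except with probability $e^{-u/2}$.

Given such an $F_{(j)}$, the function $\sqrt{q_j}$ is $1$-Lipschitz in $g_j$, with mean square at least $u/(1+4b)$. A second use of (A1) gives $\Pr(q_j<cu)\le Ce^{-cu}$. From (C1), $\Psi_{jj}\le1$ and $s_j\le b$, we conclude that

$$\mathbb E\Psi_{jj}\le C\frac{1+s_jv}{(1+s_ju)^2}+Ce^{-cu}\le C'\frac{1+s_jv}{(1+s_ju)^2}.$$

**Lipschitz property.** Let $\sigma_i$ be the singular values of $S^{1/2}GU^{1/2}$. Then $(\operatorname{Tr}U'^p)^{1/2}$ is the Euclidean norm of the vector with entries $[\sigma_i^2/(1+\sigma_i^2)]^{p/2}$. For $p=1,2$, each entry is a $1$-Lipschitz function of $\sigma_i$. By Mirsky's inequality, the ordered vector of singular values is $1$-Lipschitz in the Frobenius norm. Since $\|S\|\le b$ and $\|U\|\le1$, the composition is $\sqrt b$-Lipschitz in $G$. ∎
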